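\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newmdtheoremenv{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\sos}[1]{\norm{#1}_{\mathrm{sos}}}
\newcommand{\sln}[1]{\norm{#1}_{\mathrm{sl}}}
\newcommand{\tn}[1]{\norm{#1}_{+}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\e}{\varepsilon}
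\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{Universal tensor completion with sum-of-squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one small set of entries suffices to exactly complete all incoherent low-rank tensors, including tensors chosen with knowledge of the set. For matrices, such a set must contain a constant fraction of the entries. For $3$-tensors with $r$ orthogonal $\mu$-incoherent components in $\R^n$, the right size is $\mu r\cdot\tilde\Theta(n^2)$. The semidefinite program of Potechin and Steurer succeeds with a random set of this size and is stable under adversarial noise, and no algorithm can do better by more than logarithmic factors. In every order $k\ge4$, a random set of $r\mu^{O(1)}\cdot\tilde O(n^{k/2})$ entries suffices, which is essentially what the program needs for a single tensor fixed in advance. Orthogonality can be dropped at a cost polynomial in the rank. For $3$-tensors of bounded rank and coherence we give explicit sets of the optimal size $O(n^2)$.

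The usual construction of dual certificates needs samples that are independent of the tensor. We replace it by sparsification theorems in which one random support serves a whole class of tensors.
\end{abstract}

\tableofcontents

\section{Introduction}

Tensor completion is the problem of reconstructing a low-rank tensor from its entries in a small set $\Omega$. An incoherent $n$-by-$n$ matrix of rank $r$ can be reconstructed from $r\cdot\tilde O(n)$ random entries \cite{CR,Gross,Recht}. Potechin and Steurer \cite{PS}, using a relaxation of Barak and Moitra \cite{BM}, proved that sum-of-squares exactly reconstructs an incoherent orthogonal $3$-tensor from $r\cdot\tilde O(n^{1.5})$ random entries. Other work gives faster algorithms and covers other families of tensors \cite{XY,CLPC,LM,KP}.

In these theorems the tensor is fixed first and $\Omega$ is drawn afterwards. Compressed sensing offers guarantees with the quantifiers in the opposite order, so that one set of measurements works for all signals. Such \emph{universal} guarantees are known for Fourier measurements of sparse vectors \cite{RV}, for Pauli measurements of matrices \cite{Liu}, and for designed rank-one measurements of tensors \cite{FS}. They matter whenever the signal may depend on the measurement pattern.

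Matrix completion has no such guarantee \cite{BJ}. Suppose that row $a$ has $n/\mu$ unobserved entries. Let $v$ be their indicator vector, and let $u$ be the all-ones vector. Then $uv^\top$ is $\mu$-incoherent, and the observations do not change if we negate $u(a)$. So a universal set contains more than $(1-1/\mu)n^2$ entries, even in rank one. Earlier work on fixed sampling patterns gives up one of three things:
\begin{enumerate}
\item \emph{Standard incoherence.} Bhojanapalli and Jain \cite{BJ} complete matrices exactly from the edges of an expander, assuming that the singular vectors are nearly isotropic on all coordinate sets of a given size.
\item \emph{Exactness.} Sampling along hypergraph expanders gives bounds on the mean squared error \cite{HZ,HLRZ}. The programs used there are not known to be tractable.
\item \emph{The worst case.} Algebraic conditions on $\Omega$ imply that almost every low-rank tensor is determined by its entries in $\Omega$ \cite{AW,HT}.
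\end{enumerate}

The analysis in \cite{PS} attaches to a pair $(\Omega,X)$ a certificate of uniqueness. This is a cubic form, with monomials in $\Omega$, whose maxima are the components of $X$. We ask how large $\Omega$ must be to support such a certificate for \emph{every} incoherent $X$. We determine the answer up to logarithmic factors, and find that from order three on nothing in the list above has to be given up. To our knowledge this is the first universal guarantee for exact completion from a sparse random set of entries that assumes only standard incoherence.

\subsection{Results}

Fix the order $k\ge3$, and let $1\le r\le n$ and $\mu\ge1$. Let $\cO_k(r,\mu)$ be the set of tensors
\begin{equation}\label{eq:X}
X=\sum_{i=1}^{r'}\lambda_i\,u^1_i\otimes\dots\otimes u^k_i,\qquad r'\le r,\quad \lambda_i>0,
\end{equation}
such that for each mode $j$ the vectors $u^j_i\in\R^n$ are orthonormal and $\mu$-incoherent, meaning that $\norm{u^j_i}_\infty^2\le\mu/n$. For $k=3$ these are the tensors studied in \cite{PS}.

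We use one semidefinite program of size $n^{O(k)}$ throughout (Algorithm~\ref{alg}). For $k=3$ it is the degree-$4$ program of \cite{PS}. It minimizes a norm $N$ subject to the observations, and it does not need to know $r$ or $\mu$. We call $\Omega\subseteq[n]^k$ \emph{universal} for a class of tensors if every $X$ in the class is the unique minimizer on input $X_\Omega$. A \emph{random set of $m$ entries} contains each entry independently with probability $p=m/n^k$. The constants $C,c>0$ depend only on $k$.

\begin{theorem}[main]\label{thm:main}
A random set of $m$ entries is universal for $\cO_k(r,\mu)$ with probability $1-n^{-\omega(1)}$, provided that
\[
m\ge C\mu r\,n^2\log^7n\quad\text{if }k=3,\qquad\qquad m\ge r\,n^{k/2}(\mu\log n)^C\quad\text{if }k\ge4 .
\]
\end{theorem}

The dependence on $r$ and $n$ is tight for this program in every order, up to logarithms. In orders three and four it is tight for all algorithms and all ways of choosing $\Omega$.

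\begin{theorem}[lower bounds]\label{thm:lower}
Let $\mu\ge4$ and $\mu r\le n$, and let $\Omega\subseteq[n]^k$ be arbitrary.
\begin{enumerate}
\item[(a)] If no two members of $\cO_k(r,\mu)$ agree on $\Omega$, then $|\Omega|\ge c\,n^2\min\{\mu r,\,n/\log n\}$. For $k=3$ we have $|\Omega|\ge\mu rn^2/16$.
\item[(b)] If $\Omega$ is universal for $\cO_k(r,\mu)$, then $|\Omega|\ge c\,rn^{k/2}$.
\end{enumerate}
\end{theorem}

The bound in (b) already holds for one fixed tensor and a random $\Omega$. Thus universality is impossible for sparse sets in order two, costs a factor $\sqrt n$ in order three, and is essentially free from order four on. For $k\ge5$ we do not determine whether some other efficient algorithm can use fewer than $rn^{k/2}$ random entries.

In order three we also obtain the stability familiar from compressed sensing.

\begin{theorem}[stability]\label{thm:stable}
Let $k=3$ and $m\ge C\mu rn^2\log^7n$. With probability $1-n^{-\omega(1)}$ the following holds for all tensors $Z$, all $\eta\ge0$, and all data $y$ with $\norm{y-Z_\Omega}_F\le\eta$. If $\hat Z$ minimizes $N$ subject to $\norm{y-\hat Z_\Omega}_F\le\eta$, then
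\[
\norm{\hat Z-Z}_F\le N(\hat Z-Z)\le C\inf_{X\in\cO_3(r,\mu)}N(Z-X)+C\sqrt{r}\cdot\frac{\eta}{\sqrt p}\,.
\]
\end{theorem}

The normalized noise level $\eta/\sqrt p$ is amplified by a factor that does not grow with $n$. In comparison, the guarantee in \cite{PS} is for inverse polynomial noise. For matrices, Krahmer and St\"oger \cite{KS} show that the analogous program can prefer to the truth a feasible point whose error is amplified by a factor of order $\sqrt{r/p}$.

Finally, universality does not depend on orthogonality or on randomness. Let $\cT_k(r,\mu)$ be the union of all spaces $U_1\otimes\dots\otimes U_k$ such that $\dim U_j\le r$ and the projector $\Pi_j$ onto $U_j$ satisfies $\norm{\Pi_je_a}^2\le\mu r/n$ for all $a$. These are the incoherent tensors of multilinear rank at most $r$, with no restriction on their condition number.

\begin{theorem}[general tensors and explicit sets]\label{thm:general}
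A random set of $m\ge(n^2+n^{k/2})(\mu r\log n)^C$ entries is universal for $\cT_k(r,\mu)$ with probability $1-n^{-\omega(1)}$. For $k=3$, a universal set of size at most $(2\mu r)^Cn^2$ can be constructed in deterministic polynomial time.
\end{theorem}

\section{Techniques}

\paragraph{Why tensors differ from matrices.}
To hide a row of a matrix, the adversary picks a vector $v$ that vanishes on its observed entries. To hide a slice of a $3$-tensor in the same way, the adversary needs a product $v\otimes w$ that vanishes on the edges of a bipartite graph. If the graph is a good enough expander, no incoherent $v,w$ can do so. Each of the $n$ slices needs about $n$ edges to expand, which explains the term $n^2$. In rank $r$ the adversary can use a coloring of the graph with $r$ colors, which explains the factor $r$.

\paragraph{Certificates.}
Let $G=\sum_iu_i^1\otimes\dots\otimes u_i^k$. Let $P$ project onto the span of the tensors obtained from a component by replacing one of its factors. As in \cite{PS}, we look for a tensor $T$ supported on $\Omega$ with $PT=G$ and with $T-G$ small. Lemma~\ref{lem:robust} shows that ``small'' can be measured in a \emph{norm} defined by sum-of-squares proofs. This avoids the cross terms that complicate the degree-$4$ analysis in \cite{PS}, and it lets us obtain $T$ by convex duality.

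\paragraph{One support for all certificates.}
The golfing scheme \cite{Gross,Recht,PS} approximates a tensor $W$ by $W_\Omega/p$. Its analysis breaks down when $W$ depends on $\Omega$. We instead allow arbitrary coefficients on $\Omega$. By duality, a good approximation exists if every test tensor $D$ that vanishes on $\Omega$ has small correlation with $W$. This only requires that $\Omega$ does not miss too much of $D$, and such lower-tail events are unlikely enough for very large union bounds. The same asymmetry underlies Mendelson's small-ball method \cite{Men}.

In order three we take a union bound over the test tensors (Section~\ref{sec:three}). In higher order we take it over the tensors $W$ (Section~\ref{sec:higher}). A naive net would lose a factor of $r$. We avoid the loss by splitting $W$ according to the size of its entries, because the locations of the large entries have a short description. This use of Maurey's sampling argument follows \cite{RV}.

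\section{Preliminaries}

We assume $n\ge3$, and constants in $O(\cdot)$ may depend on $k$. We identify a $k$-tensor with a multilinear form in $x_1,\dots,x_k\in\R^n$. Leaving one argument open gives a vector. A \emph{slice} is obtained by fixing one index. A \emph{flattening} is a matrix obtained by splitting the modes into two nonempty groups. For matrices, $\norm\cdot$ and $\norm\cdot_*$ are the spectral and nuclear norms. The tensor $X_\Omega$ agrees with $X$ on $\Omega$ and is zero elsewhere.

\paragraph{Sum-of-squares norms.}
For polynomials we write $f\preceq g$ if $g-f$ is a sum of squares. This relation survives substitution and multiplication by sums of squares. For vectors of polynomials, a constant matrix $M$, convex weights $\theta_i$ and $\e>0$, we have
\begin{gather*}
2\ip{A,B}\preceq\e\norm A^2+\e^{-1}\norm B^2,\qquad \ip{A,B}^2\preceq\norm A^2\norm B^2,\\
\norm{MA}^2\preceq\norm M^2\norm A^2,\qquad \textstyle\norm{\sum_i\theta_iA_i}^2\preceq\sum_i\theta_i\norm{A_i}^2 .
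\end{gather*}
Let $\norm T_{(j)}$ be the least $\lambda\ge0$ such that
\[
\norm{T(x_1,\dots,x_{j-1},\cdot\,,x_{j+1},\dots,x_k)}^2\preceq\lambda^2\prod_{l\ne j}\norm{x_l}^2 ,
\]
and let $\sos T=\max_j\norm T_{(j)}$.

\begin{lemma}\label{lem:norm}
Each $\norm\cdot_{(j)}$ is a norm. It does not increase when a linear contraction is applied to each mode. For unit vectors $x_l$ and every flattening $M$ of $T$,
\[
|T(x_1,\dots,x_k)|\le\norm T_{(j)}\le\norm M\le\norm T_F .
\]
\end{lemma}

\begin{proof}
The fourth rule above gives convexity, and the third gives the claim about contractions. The lower bound follows by evaluating the defining inequality. For the upper bound, let $j$ be a row mode of $M$. Let $y$ be the tensor product of the other row variables, let $z$ be that of the column variables, and reshape $Mz$ into a matrix $B$ with rows indexed by mode $j$. Then $\norm{By}^2\preceq\norm B_F^2\norm y^2\preceq\norm M^2\norm z^2\norm y^2$.
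\end{proof}

Let $N$ be the norm dual to $\norm\cdot_{(1)}$. By Lemma~\ref{lem:norm}, $N(Z)$ is at least $\norm Z_F$ and at least the nuclear norm of each flattening of $Z$. It equals $1$ on products of unit vectors.

\paragraph{Probabilistic tools.}
Besides the Chernoff bound and symmetrization, we use the following facts.
\begin{itemize}
\item \emph{Matrix Bernstein} \cite[Theorem 6.1.1]{Tropp}. Let $A_i$ be independent mean-zero $d_1$-by-$d_2$ matrices with $\norm{A_i}\le L$. Put $d=d_1+d_2$, and let $v$ bound the norms of $\sum\E A_iA_i^\top$ and $\sum\E A_i^\top A_i$. Then $\E\norm{\sum A_i}\le\sqrt{2v\log d}+L\log d$ and $\Pr[\norm{\sum A_i}\ge x]\le d\exp(-x^2/(2v+Lx))$.
\item \emph{Decoupling} \cite[Theorem 8.11]{FR}. If the $R_i$ are independent mean-zero scalars, $R'$ is an independent copy of $R$, and the $B_{ij}$ are matrices, then $\E\norm{\sum_{i\ne j}R_iR_jB_{ij}}\le4\E\norm{\sum_{i,j}R_iR'_jB_{ij}}$.
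\item \emph{Contraction} \cite[Theorem 11.6]{BLM}. For independent uniform signs $\sigma_i$, a bounded set of vectors $D$, and a $1$-Lipschitz $f$ with $f(0)=0$, we have $\E\sup_D\sum\sigma_if(D_i)\le\E\sup_D\sum\sigma_iD_i$.
\item \emph{Talagrand's inequality} \cite[Theorem 1.1]{KR}. Let $S=\sup_g\sum_ig_i(\zeta_i)$ over a countable family, where the $\zeta_i$ are independent, $|g_i|\le1$ and $\E g_i(\zeta_i)=0$. If each sum has variance at most $v$, then $\Pr[S\ge\E S+x]\le\exp(-x^2/(2v+4\E S+3x))$.
\item \emph{Johnson--Lindenstrauss} \cite{JL}. Any $d$ vectors of norm at most $1$ can be mapped to dimension $O(t^{-2}\log d)$ so that all inner products and squared norms change by at most $t$.
\end{itemize}

\section{Tensor completion algorithm}

\begin{algorithm}[Completion of $k$-tensors]\label{alg}\mbox{}\\
\textbf{Input:} a set $\Omega\subseteq[n]^k$ and the entries $X_\Omega$.\\
\textbf{Operation:} Minimize $\operatorname{tr}Y$ over positive semidefinite block matrices $Y$ on $\R^n\oplus(\R^n)^{\otimes(k-1)}$, under two constraints. The block $Y_{12}$, read as a $k$-tensor, equals $X$ on $\Omega$. The entry of $Y_{22}$ at $(J,J')$ is unchanged by exchanging $J_l$ with $J'_l$, for each $l$.\\
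\textbf{Output:} the tensor $Y_{12}$.
\end{algorithm}

Write $\xi=x_2\otimes\dots\otimes x_k$ and $T\xi=T(\cdot\,,x_2,\dots,x_k)$.

\begin{lemma}
The possible outputs of Algorithm~\ref{alg} are the minimizers of $N(Z)$ subject to $Z_\Omega=X_\Omega$.
\end{lemma}

\begin{proof}
If $\norm\xi^2-\norm{T\xi}^2$ is a sum of squares, then by homogeneity in each $x_j$ the squares are of linear functions of $\xi$. Taking a Schur complement, $\norm T_{(1)}\le1$ holds if and only if
\[
\begin{pmatrix}\Id&-T\\-T^\top&\Id+K\end{pmatrix}
\]
is positive semidefinite for some symmetric $K$ with $\ip{\xi,K\xi}\equiv0$. So $N(Z)$ is the maximum of $\ip{T,Z}$ in a strictly feasible semidefinite program. The dual program minimizes $\frac12\operatorname{tr}Y$ over positive semidefinite $Y$ with $Y_{12}=Z$ and with $Y_{22}$ orthogonal to all such $K$. The last condition says that $Y_{22}$ lies in the span of the matrices $\xi\xi^\top$, which is the second constraint of the algorithm.
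\end{proof}

\subsection{Robust subgradients}

\begin{definition}
Let $P$ be an orthogonal projector with $PX=X$, and put $P^\perp=\Id-P$. A tensor $G=PG$ is an \emph{$\e$-robust subgradient} for $(X,P)$ if $\ip{G,X}=N(X)$, and $\norm{G+H}_{(1)}\le1$ for all $H$ with $PH=0$ and $\sos H\le\e$.
\end{definition}

Let $X$ be as in \eqref{eq:X} and let $G=\sum_iu^1_i\otimes\dots\otimes u^k_i$. Our norms are invariant under rotations of each mode, so in this subsection we take $u^j_i=e_i$. For $j\in[k]$, let $P_j$ keep the entries whose indices outside mode $j$ all equal some $i\le r'$. Let $P_0$ keep the entries $(i,\dots,i)$ with $i\le r'$. Since $k\ge3$, we have $P_jP_l=P_0$ for $j\ne l$. Hence the projector onto the sum of their ranges is
\begin{equation}\label{eq:P}
P=P_1+\dots+P_k-(k-1)P_0 .
\end{equation}
Given a set $L$ of at least two modes, draw sign vectors $\sigma_l\in\{\pm1\}^n$ for $l\in L$, uniformly subject to $\prod_{l\in L}\sigma_l(i)=1$ for all $i\le r'$. Then
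\begin{equation}\label{eq:signs}
\E\prod_{l\in L}\sigma_l(a_l)=\begin{cases}1&\text{if all $a_l$ equal some $i\le r'$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
So each of $P_0,\dots,P_k$ is an average of sign changes, and does not increase our norms. Therefore
\begin{equation}\label{eq:Pperp}
\norm{P^\perp W}_{(j)}\le2k\norm W_{(j)}\qquad\text{for all $W$ and $j$.}
\end{equation}

The next lemma does the work of the kernel lemma in \cite[Appendix A]{PS}, in every order. For related descriptions of subgradients of the exact tensor nuclear norm, see \cite{YZ,GJL}.

\begin{lemma}\label{lem:robust}
The tensor $G$ is an $\e$-robust subgradient for $(X,P)$ with $\e=2^{-k-1}$, and $N(X)=\sum_i\lambda_i$. If $k=3$, the hypothesis $\sos H\le\e$ can be weakened to $\norm H_{(1)}\le\e$.
\end{lemma}

\begin{proof}
Let $PH=0$ and $\sos H\le\e$. Call $J\in[n]^{k-1}$ diagonal if $J=(i,\dots,i)$ with $i\le r'$. Let $\Delta$ be the sum of $\xi_J^2$ over the other $J$. Since $\norm{G\xi}^2=\norm\xi^2-\Delta$, we have to show that
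\begin{equation}\label{eq:goal}
\norm{H\xi}^2+2\ip{G\xi,H\xi}\preceq\Delta .
\end{equation}

\emph{The square term.} Use \eqref{eq:signs} with $L=\{2,\dots,k\}$. The set of $J$ with $\prod_l\sigma_l(J_l)=-1$ is a disjoint union of $2^{k-2}$ product sets $Q$. It contains no diagonal $J$, and it contains every other $J$ with probability $\frac12$. The diagonal columns of $H$ vanish, so $H\xi=2\E\sum_QH\xi_Q$. Each restriction $\xi_Q$ is again a product vector. Thus
\[
\norm{H\xi}^2\preceq2^k\E\sum_Q\norm{H\xi_Q}^2\preceq2^k\e^2\E\sum_Q\norm{\xi_Q}^2=2^{k-1}\e^2\Delta .
\]

\emph{The cross term.} Fix $i\le r'$ and $S\subseteq L$. Put $y_j=x_j-x_j(i)e_i$ for $j\in S$ and $y_j=x_j(i)e_i$ for $j\in L\setminus S$. Let $\Delta_{i,S}=\prod_{j\in L}\norm{y_j}^2$. Then $\ip{G\xi,H\xi}$ is the sum over $i$ and $S$ of
\[
\Big(\prod_{j\in L}x_j(i)\Big)\,H(e_i,y_2,\dots,y_k).
\]
The terms with $|S|\le1$ vanish because $PH=0$. For $|S|\ge2$, let $l=\min S$ and write the term as $\ip{A,B}$, where
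\[
A=\Big(\prod_{j\in L\setminus\{l\}}x_j(i)\Big)y_l,\qquad B=x_l(i)\,H(e_i,y_2,\dots,y_{l-1},\cdot\,,y_{l+1},\dots,y_k).
\]
We have $\norm A^2=\Delta_{i,\{l\}}$, and $\norm H_{(l)}\le\e$ gives $\norm B^2\preceq\e^2\Delta_{i,S\setminus\{l\}}$. Hence $2\ip{A,B}\preceq\e(\Delta_{i,\{l\}}+\Delta_{i,S\setminus\{l\}})$. Both $\{l\}$ and $S\setminus\{l\}$ are nonempty proper subsets of $L$. For such a subset $S'$, every $\xi_J^2$ in $\Delta_{i,S'}$ is non-diagonal and determines $i$, so $\sum_i\Delta_{i,S'}\preceq\Delta$. Summing over $S$ gives $2\ip{G\xi,H\xi}\preceq2^k\e\Delta$.

As $2^{k-1}\e^2+2^k\e\le1$, this proves \eqref{eq:goal}. Taking $H=0$ gives $N(X)\ge\ip{G,X}=\sum\lambda_i$, and the triangle inequality gives the converse. For $k=3$, the bound on $B$ only needs the matrix $H(e_i,\cdot\,,\cdot)$ to have norm at most $\e$, which follows from $\norm H_{(1)}\le\e$.
\end{proof}

\subsection{Sparse approximations imply exact recovery}

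We use a deterministic form of the golfing scheme \cite{Gross}, with the same set $\Omega$ in every step.

\begin{lemma}\label{lem:golf}
Let $G$ be an $\e$-robust subgradient for $(X,P)$. Let $\rho$ be a seminorm with the same kernel as $P$ and with $\rho(G)\le1$. Suppose that for every $W=PW$ with $\rho(W)\le1$ there is a tensor $T$ supported on $\Omega$ such that
\[
\rho(W-T)\le\tfrac12\qquad\text{and}\qquad\sos{P^\perp T}\le\tfrac\e4 .
\]
Then $X$ is the unique output of Algorithm~\ref{alg} on input $X_\Omega$.
\end{lemma}

\begin{proof}
Start from any $W_0$ in the range of $P$. Apply the hypothesis, rescaled, to $W_t$ to get $T_t$, and set $W_{t+1}=P(W_t-T_t)$. Then $\rho(W_t)\le2^{-t}\rho(W_0)$. Both $PT_t=W_t-W_{t+1}$ and $P^\perp T_t$ decay geometrically. So $T=\sum_tT_t$ converges, is supported on $\Omega$, and satisfies
\begin{equation}\label{eq:lift}
PT=W_0,\qquad\sos{P^\perp T}\le\tfrac\e2\,\rho(W_0).
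\end{equation}

Let $D\ne0$ vanish on $\Omega$. With $W_0=PD$, the identity $\ip{T,D}=0$ becomes
\begin{equation}\label{eq:inj}
\norm{PD}_F^2=-\ip{P^\perp T,P^\perp D},
\end{equation}
so $P^\perp D\ne0$. Now let $T$ be the certificate obtained from $W_0=G$, and put $H=P^\perp T+\frac\e2P^\perp D/\norm{P^\perp D}_F$. Then $PH=0$ and $\sos H\le\e$, so
\[
N(X+D)\ge\ip{G+H,X+D}=N(X)+\tfrac\e2\norm{P^\perp D}_F>N(X).\qedhere
\]
\end{proof}

\begin{remark}
In our applications, $n^{-O(1)}\le\e\le1$ and $\rho\le\sqrt n\,\norm\cdot_F$. Since $\norm\cdot_F\le n^{k/2}\sos\cdot$, equations \eqref{eq:lift} and \eqref{eq:inj} give $N(X+D)-N(X)\ge n^{-O(1)}\norm D_F$. Thus any prescribed number of bits of $X$ can be computed in polynomial time.
\end{remark}

\section{A null space property in order three}\label{sec:three}

In this section we prove Theorem~\ref{thm:stable}. Its special case $Z=X$, $\eta=0$ is Theorem~\ref{thm:main} for $k=3$. The probabilistic input is a statement about matrices. Let $\norm M_{\infty,2}$ be the largest Euclidean norm of a row or column of $M$.

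\begin{proposition}\label{prop:matrix}
Let $\Omega\subseteq[n]\times[n^2]$ contain each entry independently with probability $p$. With probability $1-n^{-\omega(1)}$, all matrices $M$ and $D$ satisfy
\[
\ip{M,D}\le\frac C{\sqrt p}\Big(\norm M_F\norm{D_\Omega}_F+(\log n)^{7/2}\,\norm M_{\infty,2}\norm D_*\Big).
\]
\end{proposition}

We first treat matrices of inner products of bounded vectors, on all submatrices at once. The estimate is of the same kind as the fast rates for max-norm matrix completion in \cite{FoS}.

\begin{lemma}\label{lem:gram}
With probability $1-n^{-\omega(1)}$ the following holds. For all nonempty sets $I$ of rows and $J$ of columns, and all vectors $x_a,y_b$ of norm at most $1$, the $I$-by-$J$ matrix $\Theta_{ab}=\ip{x_a,y_b}$ satisfies
\[
p\norm\Theta_F^2\le C\norm{\Theta_\Omega}_F^2+C(|I|+|J|)\log^3n .
\]
\end{lemma}

\begin{proof}
Fix $\ell=|I|+|J|$ and a power of two $t\in[n^{-2},\frac12]$. Map the vectors to dimension $O(t^{-2}\log n)$ with error $t/8$, and round them to a $(t/64)$-net of the ball of radius $2$. This shows that $\Theta$ is entrywise within $t/4$ of a member $\tilde\Theta$ of a fixed list. Including the choice of $I$ and $J$, the list has at most $e^{K/2}$ members, where $K=C\ell t^{-2}\log^2n$.

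For each member let $F=\{|\tilde\Theta|>3t/4\}$. By the Chernoff bound, $p|F|\le2|F\cap\Omega|+8K$ fails with probability at most $e^{-K}$. So with probability $1-n^{-\omega(1)}$ it holds for all $\ell$, $t$ and $\tilde\Theta$. Since $\{|\Theta|>t\}\subseteq F\subseteq\{|\Theta|>t/2\}$, we get
\[
p\,\big|\{|\Theta|>t\}\big|\le2\,\big|\Omega\cap\{|\Theta|>t/2\}\big|+8K .
\]
Multiply by $4t^2$ and sum over $t$. The right side becomes $O(\norm{\Theta_\Omega}_F^2+\ell\log^3n)$. The left side is at least $p\norm\Theta_F^2-4$, because the entries of size at most $2n^{-2}$ contribute at most $4$ to $\norm\Theta_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Assume $\norm D_*=1$ and write $D_{ab}=\ip{x_a,y_b}$ with $\sum\norm{x_a}^2=\sum\norm{y_b}^2=1$. Sort the rows by decreasing $\norm{x_a}$, and let $I_i$ consist of the positions $2^i,\dots,2^{i+1}-1$. Then $|I_i|\le2^i$, and $\norm{x_a}^2\le2^{-i}$ on $I_i$. Define column sets $J_j$ in the same way. Let $D^{ij}$ and $M^{ij}$ be the blocks on $I_i\times J_j$, and put $s=2^{\min\{i,j\}}$. Lemma~\ref{lem:gram} and the definition of $\norm M_{\infty,2}$ give
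\[
p\norm{D^{ij}}_F^2\le C\norm{D^{ij}_\Omega}_F^2+\frac{2C\log^3n}s,\qquad\norm{M^{ij}}_F^2\le s\norm M_{\infty,2}^2 .
\]
Hence $\sqrt p\,\ip{M^{ij},D^{ij}}\le O\big(\norm{M^{ij}}_F\norm{D^{ij}_\Omega}_F+(\log n)^{3/2}\norm M_{\infty,2}\big)$. Sum over the $O(\log^2n)$ blocks, using Cauchy--Schwarz for the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Assume that Proposition~\ref{prop:matrix} holds for the three flattenings of $\Omega$. Let $X\in\cO_3(r,\mu)$ have components $u_i\otimes v_i\otimes w_i$. We claim that every tensor $D$ satisfies
\begin{equation}\label{eq:nsp}
N(PD)\le\tfrac1{400}N(D)+O(\sqrt{r/p})\,\norm{D_\Omega}_F .
\end{equation}
Let $\norm W_{(1)}\le1$. Then $P_1W=\sum_ig_i\otimes v_i\otimes w_i$, where $g_i=W(\cdot\,,v_i,w_i)$ has norm at most $1$. The $g_i$ need not be incoherent. Let $M$ be the flattening of $P_1W$ whose rows are indexed by the \emph{second} mode. By orthonormality, $\norm M_F^2\le r$, and row $b$ and column $(a,c)$ have squared norms
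\[
\sum_i\norm{g_i}^2v_i(b)^2\le\frac{\mu r}n\qquad\text{and}\qquad\sum_ig_i(a)^2w_i(c)^2\le\frac{\mu r}n .
\]
This step uses an incoherent factor on each side of the flattening, so it has no analogue for $k=2$. Proposition~\ref{prop:matrix} now gives
\[
\ip{P_1W,D}\le C\sqrt{r/p}\,\norm{D_\Omega}_F+C(\log n)^{7/2}\sqrt{\mu rn^2/m}\;N(D).
\]
The same bound holds for $P_2W$ and $P_3W$ by symmetry, and for $-P_0W$, which has the same form as $P_1W$. Adding according to \eqref{eq:P} and maximizing over $W$ proves \eqref{eq:nsp}.

Next choose $W$ with $\norm W_{(1)}\le1$ and $\ip{W,P^\perp D}=N(P^\perp D)$. By \eqref{eq:Pperp}, the tensor $H=P^\perp W/96$ has $\norm H_{(1)}\le1/16$. Lemma~\ref{lem:robust} and \eqref{eq:nsp} give
\begin{align*}
N(X+D)\ge\ip{G+H,X+D}&\ge N(X)-N(PD)+\tfrac1{96}N(P^\perp D)\\
&\ge N(X)+\tfrac1{96}N(D)-2N(PD)\\
&\ge N(X)+\tfrac1{200}N(D)-O(\sqrt{r/p})\,\norm{D_\Omega}_F .
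\end{align*}
Take $D=\hat Z-Z$, so that $\norm{D_\Omega}_F\le2\eta$. Since $N(\hat Z)\le N(Z)$, we also have
\[
N(X+D)\le N(\hat Z)+N(Z-X)\le N(X)+2N(Z-X).
\]
Comparing the two bounds proves the theorem.
\end{proof}

\section{Uniform sparsification in higher order}\label{sec:higher}

In this section $k\ge4$ and $\delta=rn^{k/2}/m\le1$. The symbol $\lesssim$ hides factors $(\mu\log n)^{O(1)}$. To control individual slices we use the norm
\[
\sln T=n^{1-k/2}\max\big|T(s_1,\dots,s_{j-1},e_a,s_{j+1},\dots,s_k)\big| ,
\]
where the maximum is over $j\in[k]$, $a\in[n]$ and $s_l\in[-1,1]^n$. Let $\tn T=\sos T+\sln T$.

\begin{definition}
The class $\cW$ consists of the tensors that, after a permutation of the modes, have the form $\sum_i\alpha_i\otimes u^2_i\otimes\dots\otimes u^k_i$ with at most $r$ terms. Here the $u^j_i$ are orthonormal and $\mu$-incoherent for each $j$, and $\sum_i\alpha_i(a)^2\le r/n$ for all $a$.
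\end{definition}

\begin{proposition}\label{prop:uniform}
With probability at least $1-e^{-n}$, every $W\in\cW$ can be written as $W=T+H+E$, where $T$ is supported on $\Omega$, $\tn H\lesssim\sqrt\delta$, and $\norm E_F\lesssim\sqrt{\delta r/n}$.
\end{proposition}

We first check that this is enough.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k\ge4$]
Assume the conclusion of Proposition~\ref{prop:uniform}, and let $X\in\cO_k(r,\mu)$. We apply Lemma~\ref{lem:golf}, with $G$ and $P$ from Lemma~\ref{lem:robust} and with
\[
\rho(Z)^2=\frac n{\mu r}\,\max_{j,a}\ \sum_iZ(u^1_i,\dots,u^{j-1}_i,e_a,u^{j+1}_i,\dots,u^k_i)^2 .
\]
This seminorm has the same kernel as $P$, and $\rho(G)\le1$. Incoherence gives $\rho(Z)\le\mu^{k/2}\sln Z$, and Bessel's inequality gives $\rho(Z)\le\sqrt{n/r}\,\norm Z_F$.

Let $W=PW$ with $\rho(W)\le1$. Then $P_1W=\sum_i\alpha_i\otimes u^2_i\otimes\dots\otimes u^k_i$ with $\sum_i\alpha_i(a)^2\le\mu r/n$. So $P_1W\in\mu\cW$, and the same holds for $P_2W,\dots,P_kW$. In $P_0W$ the vector $\alpha_i$ is replaced by $\ip{\alpha_i,u^1_i}u^1_i$, and
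\[
\sum_i\ip{\alpha_i,u^1_i}^2u^1_i(a)^2\le\frac\mu n\sum_i\norm{\alpha_i}^2\le\frac{\mu^2r}n .
\]
So $P_0W\in\mu\cW$ as well. By \eqref{eq:P}, $W=T+H+E$ with the bounds of Proposition~\ref{prop:uniform}, up to a factor $2k\mu$. Therefore $\rho(W-T)\lesssim\sqrt\delta$. Also $P^\perp T=-P^\perp(H+E)$, so $\sos{P^\perp T}\lesssim\sqrt\delta$ by \eqref{eq:Pperp}. Both are small enough when $\delta\le(\mu\log n)^{-C}$.
\end{proof}

\subsection{Sparsification with very high probability}

For a fixed tensor $V$, let
\[
\Phi(V)=\E\Big\lVert\frac1p\sum_{\omega\in\Omega}\sigma_\omega V_\omega e_\omega\Big\rVert_+ ,
\]
where the $\sigma_\omega$ are independent uniform signs and the $e_\omega$ are the coordinate tensors. The function $\Phi$ is convex and is unchanged by negating entries of $V$. So it is monotone in their absolute values. The next lemma turns a bound in expectation into one that holds with any desired confidence, at the price of an error in Frobenius norm. It uses nothing about $\tn\cdot$ except that it is a norm.

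\begin{lemma}\label{lem:sparse}
Fix a nonempty set $F\subseteq[n]^k$ and $K>0$. With probability at least $1-e^{-K}$, every tensor $V$ with $|V|\le\one_F$ entrywise can be written as $T+H+E$, where $T$ is supported on $\Omega$, $\tn H\le8\Phi(\one_F)$, and $\norm E_F\le8\sqrt{K/p}$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of sums $H+E$ with $\tn H\le\Phi(\one_F)$ and $\norm E_F\le\sqrt{K/p}$, and let $\mathcal D$ be its polar. Every $D\in\mathcal D$ satisfies $\norm D_F^2\le p/K$, and $\ip{D,H}\le\tn H/\Phi(\one_F)$ for all $H$. If $V$ has no decomposition as claimed, then separation gives a $D\in\mathcal D$ with $D_\Omega=0$ and $\ip{V,D}>8$. So it suffices to show that $\sum_F|D_\omega|\le8$ for all $D\in\mathcal D$ that vanish on $\Omega$.

Let $f(x)=\min\{|x|,p/K\}$ and
\[
S=\sup_{D\in\mathcal D}\ \sum_{\omega\in F}\Big(1-\frac{\one_\Omega(\omega)}p\Big)f(D_\omega).
\]
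Since $|x|\le f(x)+x^2K/p$, every $D\in\mathcal D$ that vanishes on $\Omega$ has $\sum_F|D_\omega|\le S+1$. Symmetrization and contraction give
\[
\E S\le2\E\sup_{D\in\mathcal D}\ \frac1p\sum_{\omega\in F\cap\Omega}\sigma_\omega D_\omega\le2 .
\]
In $KS$, the summands are independent, have mean zero, and are bounded by $1$. Each sum has variance at most $K^2\norm D_F^2/p\le K$. We apply Talagrand's inequality to a countable dense subset of $\mathcal D$, with $x=5K$, and get $\Pr[S\ge7]\le e^{-K}$.
\end{proof}

\subsection{Covering the class $\cW$}

By Cauchy--Schwarz, all entries of tensors in $\cW$ are bounded in absolute value by $\beta=\mu^{(k-1)/2}rn^{-k/2}$. Since $k\ge4$,
\begin{equation}\label{eq:beta}
\frac\beta p\lesssim\delta\qquad\text{and}\qquad\frac{\beta^2n}p\lesssim\frac rn\cdot\frac{rn^2}m\le\frac{\delta r}n .
\end{equation}

\begin{lemma}\label{lem:net}
For $n^{-k}\le t\le1$, there is a subset of $\cW$ of size $\exp(O(t^{-2}n\log^2n))$ such that every member of $\cW$ is entrywise within $t\beta$ of a member of the subset.
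\end{lemma}

\begin{proof}
Fix the mode of the $\alpha_i$, which costs a factor $k$. After rescaling the vectors and padding with zeros,
\[
\frac{W_\omega}\beta=\frac1r\sum_{i=1}^rA_i(\omega_1)\prod_{j\ge2}U^j_i(\omega_j),\qquad|U^j_i|\le1,\quad\frac1r\sum_iA_i(a)^2\le1 .
\]
First replace by zero all values $A_i(a)$ of size more than $1/t$. This changes each entry by at most $t$. Next replace the average by an average over $q=O(t^{-2}\log n)$ random indices $i$. The terms are bounded by $1/t$ and have second moment at most $1$. By Bernstein's inequality and a union bound, some choice of indices changes every entry by at most $t$. Finally, round the remaining $qkn$ numbers toward zero to multiples of $t^2$, which changes each entry by at most $kt$.

There are at most $(3/t^3)^{qkn}$ possible results. Run the argument with $t/(2k+4)$ in place of $t$, and keep one member of $\cW$ for each result that occurs.
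\end{proof}

\subsection{Norm bounds for a fixed tensor}

\begin{lemma}\label{lem:fixed}
Every $W\in\cW$ satisfies $\Phi(W)\lesssim\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $R$ be the random tensor in the definition of $\Phi(W)$. Its entries are independent and have mean zero. They satisfy $\E R_\omega^2=W_\omega^2/p$, and $|R_\omega|\le\beta/p\lesssim\delta$. If we fix all indices except one in an orthonormal mode, the resulting vector of entries of $W$ has squared norm at most $(r/n)(\mu/n)^{k-2}$. Any two modes include an orthonormal one. So if we fix all but $s\ge2$ of the indices and sum over the others, then
\begin{equation}\label{eq:var}
\sum\E R_\omega^2\lesssim\delta\,n^{s-k/2}.
\end{equation}

\emph{The slice norm.} The maximum in $\sln R$ is attained at sign vectors, so it ranges over $2^{O(n)}$ sums. Each has variance $\lesssim\delta n^{k/2-1}$. Matrix Bernstein, applied to the diagonal matrix of these sums, gives $\E\sln R\lesssim n^{1-k/2}(\sqrt\delta\,n^{k/4}+\delta n)\lesssim\sqrt\delta$.

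\emph{Even $k$.} By \eqref{eq:var} with $s=k/2$ and matrix Bernstein, a square flattening of $R$ has expected norm $\lesssim\sqrt\delta$. By Lemma~\ref{lem:norm}, this bounds $\E\sos R$.

\emph{Odd $k=2h+1$.} Here $h\ge2$. The bounds above are symmetric in the modes, so it suffices to treat $\norm R_{(1)}$. View the slices $R_a$ as $n^h$-by-$n^h$ matrices, and split $\xi=y\otimes z$ accordingly. We use the same matrix representation as \cite{BM,PS}:
\[
\norm{R\xi}^2=\sum_a\ip{y,R_az}^2=\Big\langle y\otimes z,\Big(\sum_aR_a\otimes R_a^\top\Big)(z\otimes y)\Big\rangle .
\]
It shows that $\norm R_{(1)}^2\le\norm{\sum_aR_a\otimes R_a^\top}$. The terms $R_\omega^2$ in this matrix form a weighted permutation matrix of norm $\max_{I,J}\sum_aR_{aIJ}^2$. By the Chernoff bound and \eqref{eq:beta}, its expected norm is at most $(\beta/p)^2\cdot O(pn+\log n)\lesssim\delta$. By decoupling, the remaining terms have expected norm at most $4\E\norm{\sum_aR_a\otimes R_a'^\top}$.

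Condition on $R'$. The last matrix is then the sum of the independent matrices $R_{aIJ}\,e_Ie_J^\top\otimes R_a'^\top$. Put
\[
\Lambda_0=\max_a\norm{R'_a},\qquad\Lambda_1^2=\max\Big\{\Big\lVert\sum_aR_a'^\top R'_a\Big\rVert,\Big\lVert\sum_aR'_aR_a'^\top\Big\rVert\Big\}.
\]
By \eqref{eq:var} with $s=h$, matrix Bernstein applies with $L\lesssim\delta\Lambda_0$ and $v\lesssim\delta n^{-1/2}\Lambda_1^2$. Now $\Lambda_0$ is the norm of a block-diagonal matrix, and $\Lambda_1$ is the larger of the norms of two $n^{h+1}$-by-$n^h$ flattenings of $R'$. Matrix Bernstein and \eqref{eq:var} give $\E\Lambda_0\lesssim\sqrt\delta$ and $\E\Lambda_1\lesssim\sqrt\delta\,n^{1/4}$. Altogether,
\[
\E\norm R_{(1)}^2\lesssim\delta+\sqrt\delta\,n^{-1/4}\E\Lambda_1+\delta\E\Lambda_0\lesssim\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $t$ range over the powers of two in $[n^{-k/2},\frac12]$. For each $t$, take the net of Lemma~\ref{lem:net} with accuracy $t\beta/2$. For each member $\tilde W$, apply Lemma~\ref{lem:sparse} with
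\[
F=\{|\tilde W|>t\beta/2\},\qquad K=Ct^{-2}n\log^2n ,
\]
skipping empty sets $F$. If $C$ is large, all these events hold together with probability at least $1-e^{-n}$. By monotonicity and Lemma~\ref{lem:fixed}, $t\beta\,\Phi(\one_F)\le2\Phi(\tilde W)\lesssim\sqrt\delta$.

Now let $W\in\cW$ be arbitrary, and let $W^t$ keep the entries with $t\beta<|W_\omega|\le2t\beta$. Then $|W^t|\le2t\beta\,\one_F$, where $F$ belongs to a member of the net close to $W$. So $W^t=T^t+H^t+E^t$, where $T^t$ is supported on $\Omega$, $\tn{H^t}\lesssim\sqrt\delta$, and
\[
\norm{E^t}_F\le16\,t\beta\sqrt{K/p}\lesssim\beta\sqrt{n/p}.
\]
The remainder $W-\sum_tW^t$ has Frobenius norm at most $2\beta$, and we add it to $E$. Summing over the $O(\log n)$ values of $t$ and using \eqref{eq:beta} completes the proof.
\end{proof}

\section{General tensors and explicit sets}

Theorem~\ref{thm:general} follows from a deterministic condition on $\Omega$. We use the norm $\tn\cdot$ of Section~\ref{sec:higher}, now for all $k\ge3$, and write $\one$ for the all-ones tensor.

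\begin{definition}
The set $\Omega$ is \emph{$\gamma$-mixing} if some tensor $A$ supported on $\Omega$ satisfies $\tn{\one-A}\le\gamma n^{k/2}$.
\end{definition}

\begin{proposition}\label{prop:mix}
If $\Omega$ is $\gamma$-mixing with $\gamma\le(2\mu r)^{-C}$, then it is universal for $\cT_k(r,\mu)$.
\end{proposition}

\begin{proof}
Let $X\in U_1\otimes\dots\otimes U_k$ and $\kappa=\mu r$. Redefine $P_0=\Pi_1\otimes\dots\otimes\Pi_k$, and let $P_j$ be the same product with $\Pi_j$ replaced by $\Id$. Then \eqref{eq:P} again defines the projector onto the sum of their ranges, and \eqref{eq:Pperp} holds by Lemma~\ref{lem:norm}. Choose $G$ with $\norm G_{(1)}\le1$ and $\ip{G,X}=N(X)$. Replacing $G$ by $P_0G$ preserves both properties, so assume $G=P_0G$.

\emph{The subgradient $G$ is $\e$-robust for $\e=2^{-k-1}r^{-k}$.} Let $PH=0$ and $\sos H\le\e$. For $S\subseteq\{2,\dots,k\}$, let $\xi^S=y_2\otimes\dots\otimes y_k$, where $y_j=x_j-\Pi_jx_j$ for $j\in S$ and $y_j=\Pi_jx_j$ otherwise. Put $\Delta=\sum_{S\ne\emptyset}\norm{\xi^S}^2$. Since $\norm{G\xi}^2\preceq\norm{\xi^\emptyset}^2=\norm\xi^2-\Delta$, it suffices to prove \eqref{eq:goal}. As $H\xi^\emptyset=0$, we have $\norm{H\xi}^2\preceq2^{k-1}\e^2\Delta$.

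For the cross term, expand $G$ in orthonormal bases of the $U_j$. The coefficients $g$ satisfy $|g|\le1$. Then $\ip{G\xi,H\xi}$ is a sum of at most $2^{k-1}r^k$ terms
\[
g\,\Big(\prod_{j\ge2}\ip{u_j,x_j}\Big)\,H(u_1,y_2,\dots,y_k),
\]
indexed by basis vectors $u_j\in U_j$ and by sets $S$. The terms with $|S|\le1$ vanish. For any other term, pick $l\in S$ and write it as $\ip{B_1,B_2}$, where
\[
B_1=g\Big(\prod_{j\ne1,l}\ip{u_j,x_j}\Big)y_l,\qquad B_2=\ip{u_l,x_l}\,H(u_1,y_2,\dots,y_{l-1},\cdot\,,y_{l+1},\dots,y_k).
\]
Then $\norm{B_1}^2\preceq\norm{\xi^{\{l\}}}^2\preceq\Delta$ and $\norm{B_2}^2\preceq\e^2\norm{\xi^{S\setminus\{l\}}}^2\preceq\e^2\Delta$. So $2\ip{G\xi,H\xi}\preceq2^kr^k\e\Delta=\Delta/2$, and \eqref{eq:goal} follows.

\emph{Sparse approximation.} Let $\rho(Z)$ be $\sqrt{n/\kappa}$ times the maximum of
\[
|Z(u_1,\dots,u_{j-1},e_a,u_{j+1},\dots,u_k)|
\]
over $j$, $a$ and unit vectors $u_l\in U_l$. This seminorm has the same kernel as $P$. We have $\rho(G)\le1$, because $G=P_0G$ lets us replace $e_a$ by $\Pi_je_a$. Unit vectors in $U_l$ have entries at most $\sqrt{\kappa/n}$, so $\rho(Z)\le\kappa^{k/2}\sln Z$.

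Call $V=n^{-k/2}s_1\otimes\dots\otimes s_k$ \emph{flat} if all $s_j\in[-1,1]^n$. The entrywise product $V\circ A$ is supported on $\Omega$. Diagonal contractions do not increase $\sos\cdot$ or $\sln\cdot$, so $\tn{V-V\circ A}\le\gamma$.

Let $W=PW$ with $\rho(W)\le1$. Expanding in bases shows that each $P_jW$ with $j\ge1$ is a sum of at most $r^{k-1}$ flat tensors times $\kappa^{k/2}$. The coefficients of $P_0W$ are at most $\norm{W(\cdot\,,u_2,\dots,u_k)}\le\sqrt\kappa$, so $P_0W$ is a sum of at most $r^k$ flat tensors times $\kappa^{(k+1)/2}$. Hence $T=W\circ A$ satisfies $\tn{W-T}\le(2\kappa)^{O(1)}\gamma$. For large $C$, this and \eqref{eq:Pperp} give the hypothesis of Lemma~\ref{lem:golf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $k\ge4$, apply Proposition~\ref{prop:uniform} with $r=\mu=1$ to $W=n^{-k/2}\one$. Since $\tn E\le2\sqrt n\norm E_F$, a random set is $\gamma$-mixing with $\gamma=(\log n)^{O(1)}\sqrt{n^{k/2}/m}$.

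For $k=3$, suppose that all $3n$ slices of $\one-A$ have spectral norm at most $\lambda n$. A flattening consists of $n$ slices side by side, so $\sos{\one-A}\le\lambda n^{3/2}$. The definition gives $\sln{\one-A}\le\lambda n^{3/2}$ as well. So the support of $A$ is $2\lambda$-mixing. For a random set and $A=\one_\Omega/p$, matrix Bernstein gives $\lambda=O(\log^2n)\cdot\sqrt{n^2/m}$ with probability $1-n^{-\omega(1)}$.

For the explicit set, choose a prime $q$ such that $\Gamma=\mathrm{SL}_2(\mathbb F_q)$ has order between $n$ and $O(n)$, and identify $[n]$ with a subset of $\Gamma$. Let $\nu$ be the law of a product of $\ell$ independent elements, each uniform among the identity, $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$. These generators give expanders by Selberg's theorem (see \cite{Lub}). That is, the matrix with entries $1-|\Gamma|\nu(gh^{-1})$ has norm at most $|\Gamma|\theta^\ell$ for an absolute constant $\theta<1$.

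Put $A_{abc}=|\Gamma|\,\nu(abc)$. Every slice of $\one-A$ is a submatrix of that matrix: take $(g,h)=(ab,c^{-1})$ if $a$ or $b$ is fixed, and $(g,h)=(a,(bc)^{-1})$ if $c$ is fixed. So $\lambda=O(\theta^\ell)$, and $\ell=O(\log(2\mu r))$ suffices. The support of $A$ has at most $5^\ell n^2$ entries.
\end{proof}

\section{Lower bounds}

In this section we prove Theorem~\ref{thm:lower}. Let $q\in(r/2,r]$ be a power of two, and let $\Gamma$ be the group $\mathbb F_2^{\log_2q}$. A \emph{labeling} of a mode consists of $q$ disjoint subsets of $[n]$ of size $s$, one for each label $g\in\Gamma$. For a character $\chi$ of $\Gamma$, let $u_\chi$ equal $\chi(g)/\sqrt{qs}$ on the indices labeled $g$, and zero on unlabeled indices. These vectors are orthonormal, and they are $\mu$-incoherent if $qs\ge n/\mu$. In that case, given a labeling of each mode, the tensors
\[
X^g=\sum_\chi\chi(g)\,u^1_\chi\otimes\dots\otimes u^k_\chi\qquad(g\in\Gamma)
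\]
belong to $\cO_k(r,\mu)$. An entry of $X^g$ equals $q(qs)^{-k/2}$ if its indices are all labeled and their labels sum to $g$. Otherwise it is zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $s=\lceil n/(\mu q)\rceil\le2n/(\mu q)$, so that $n/\mu\le qs\le n/2$. Choose an index $a$ in the first mode whose slice has at most $|\Omega|/n$ observed entries, and call these entries \emph{edges}. We will find labelings for which $a$ has label $0$ and $X^0$ vanishes on all edges. Negating coordinate $a$ of every $u^1_\chi$ then gives a different member of $\cO_k(r,\mu)$ with the same entries on $\Omega$.

Label the first mode in any way that gives $a$ the label $0$. At least $n/2$ indices of the third mode lie in at most $d=2|\Omega|/n^2$ edges each. Label $qs$ of them, and label the modes $4,\dots,k$ arbitrarily. Let $c_g$ be the number of edges whose indices in the modes $3,\dots,k$ are all labeled, with sum $g$.

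Suppose that $c_g\le n/2$ for all $g$. Then for each $g$, at least $n/2\ge qs$ indices of the second mode lie in none of those $c_g$ edges. We can therefore choose greedily, for each $g$ in turn, $s$ such indices not used before, and label them $g$. No edge now has labels summing to zero, as required.

It remains to bound $c_g$. For $k=3$ we have $c_g\le ds$, which is at most $n/2$ when $|\Omega|\le\mu qn^2/8$. For $k\ge4$, distribute the labels of the third mode by a uniformly random permutation $\pi$. Then $S=c_g/d$ has the form $\sum_if(i,\pi(i))$ with $0\le f\le1$, and $\E S\le s$. Such sums satisfy
\[
\Pr\big[\,|S-\E S|\ge x\,\big]\le2\exp\big(-x^2/(4\E S+2x)\big)
\]
by \cite[Proposition 1.1]{Cha}. So some $\pi$ gives $c_g\le O(d(s+\log n))$ for all $g$. This is at most $n/2$ when $|\Omega|\le c\,n^2\min\{\mu r,n/\log n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
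Take arbitrary labelings with $s=\lfloor n/q\rfloor$, so that $qs\ge n/2$. The tensors $X^g$ have disjoint supports, so one of them has at most $|\Omega|/q$ nonzero entries in $\Omega$. For this $g$, the triangle inequality gives
\[
N(X^g_\Omega)\le\sum_{\omega\in\Omega}|X^g_\omega|\le|\Omega|\,(2/n)^{k/2}.
\]
The tensor $X^g_\Omega$ is feasible, and $N(X^g)=q$ by Lemma~\ref{lem:robust}. Hence recovery requires $|\Omega|\ge q(n/2)^{k/2}$.

For the fixed tensor $X^0$ and a random set of $m$ entries, the same sum has expectation at most $m/n^{k/2}$. By Markov's inequality, the algorithm then fails with probability at least $\frac12$ unless $m\ge c\,rn^{k/2}$.
\end{proof}

\end{document}
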